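\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{a4wide}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}

\title{On Sequence Reconstruction from Unique Deletion Patterns:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A word of length $n$ is sent through $N$ channels, no two of which delete the same set of coordinates. For at most $t$, or exactly $t$, deletions per channel and $n\geq 2t+2$, Junnila, Laihonen and Lehtil\"a found the least $N$ for which the set of output words always determines the transmitted word. We give a short self-contained proof of their theorem, covering both error constraints and all alphabet sizes $q\geq2$ at once.

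We observe that the theorem reduces to the classical fact, due to Sch\"utzenberger and Simon, that two distinct words of length $n$ are separated by a subsequence of length at most $\lfloor n/2\rfloor+1$. We prove this fact by a single construction, which cuts the two words after their longest prefixes that are not anagrams of each other.
\end{abstract}

\noindent\textbf{Keywords:} Sequence Reconstruction, Deletion Errors, Unique Error Patterns, Subsequences.

\section{Introduction}\label{SecIntro}

We consider \emph{Levenshtein's sequence reconstruction problem} \cite{Lev1}, which asks how many erroneous copies of a word are needed to recover it. The question arises, for instance, in DNA storage, where reading returns many noisy copies of one strand. For deletion errors, Levenshtein \cite{Lev2} answered it under the assumption that the copies are pairwise different. Junnila, Laihonen and Lehtil\"a \cite{JLL} ask only that the \emph{error patterns} be different, so that copies may coincide. The corresponding problem for insertions is studied in \cite{JLLP}.

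Let $\Z_q^n$ be the set of words of length $n$ over an alphabet of $q\geq2$ symbols. We write $\varepsilon$ for the empty word, $a^j$ for the symbol $a$ repeated $j$ times, $|\bw|$ for the length of a word $\bw$, and $M_a(\bw)$ for the number of symbols $a$ in $\bw$. Two words are \emph{anagrams} if each symbol occurs equally often in both. A \emph{subsequence} of $\bw$ is a word obtained by deleting some, possibly none, of its coordinates. Finally, $V_2(n,t)=\sum_{i=0}^t\binom{n}{i}$.

A \emph{deletion vector} $\bd\in\Z_2^n$ acts on $\bx\in\Z_q^n$ by deleting every $x_i$ with $d_i=1$. Its \emph{weight} is the number of deleted coordinates. Any word $\bx\in\Z_q^n$ may be transmitted, and the $N$ channels apply $N$ distinct deletion vectors to it, all of weight at most $t$ or all of weight exactly $t$. The receiver knows $N$ and obtains the set $Y$ of output words (the \emph{non-multiset model}) or their multiset (the \emph{multiset model}). The largest number of words that can produce the same $Y$ in this way is denoted by $\LL$. The main theorem of \cite{JLL} is the following. It is stated there for $q=2$ and extended to larger $q$ after its proof. Our numbering of the results of \cite{JLL} follows the arXiv version.

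\begin{theorem}[{\cite[Theorem 6]{JLL}}]\label{ThmMain}
Let $q\geq2$, $t\geq1$ and $n\geq2t+2$. In both models we have $\LL=1$ if
\begin{enumerate}
\item[(i)] each channel makes at most $t$ deletions and $N\geq V_2(n,t)-V_2(\lceil n/2\rceil-1,t)+1$, or
\item[(ii)] each channel makes exactly $t$ deletions and $N\geq\binom{n}{t}-\binom{\lceil n/2\rceil-1}{t}+1$.
\end{enumerate}
\end{theorem}

The proof in \cite{JLL} first shows that two confusable binary words have the same weight. It then defines two families of deletion vectors from the first coordinate where the words differ, follows individual symbols through the deletions, and compares the sizes of the families. Larger alphabets are handled by a projection to the binary one.

Our proof rests on two observations. The first is that Theorem~\ref{ThmMain} follows in a few lines from a theorem of Sch\"utzenberger and Simon: a word of length $n$ is determined by its subsequences of length at most $\lfloor n/2\rfloor+1$. For that theorem, see Sakarovitch and Simon \cite{SS}, Levenshtein \cite{Lev2}, and Dress and Erd\H{o}s \cite{DE}, who give a linear-time reconstruction. The connection is not made in the arXiv version of \cite{JLL}.

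The second observation shortens the proof of the classical theorem itself, which we give in full. The device of two words $a^ib^j$ and $b^ka^l$ of total length at most $n+2$ is not ours. It underlies the standard argument for the classical theorem, and it is implicit in the two families of \cite{JLL}. Both of those arguments need a separate first stage to show that the two words have the same symbol counts. We remove that stage by cutting the words at a different place. We have not seen this cut elsewhere; Remark~\ref{RemComparison} makes the comparison precise.

The paper is organized as follows. Section~\ref{SecSub} constructs the separating subsequence. Section~\ref{SecDel} deduces Theorem~\ref{ThmMain} and, for completeness, reproves that its bounds are tight in the non-multiset model. No outside result is used in the proofs.

\section{Error patterns}\label{SecErr}

\subsection{Separating subsequences}\label{SecSub}

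The following lemma is the theorem of Sch\"utzenberger and Simon.

\begin{lemma}\label{LemSep}
If $\bx,\bx'\in\Z_q^n$ are distinct, then some word of length at most $\lfloor n/2\rfloor+1$ is a subsequence of exactly one of them.
\end{lemma}

\begin{proof}
Write $\bx=\bu\bv$ and $\bx'=\bu'\bv'$, where $\bu$ and $\bu'$ are the longest prefixes of equal length that are not anagrams. They exist, since the prefixes ending at the first differing coordinate are not anagrams. Choose symbols $a\neq b$ with $M_a(\bu)>M_a(\bu')$ and $M_b(\bu')>M_b(\bu)$. Longer prefixes of equal length are anagrams, so the next coordinate, if there is one, cancels both surpluses, and all later coordinates agree. Thus
\begin{equation}\label{EqTail}
\bv=\bv'=\varepsilon\qquad\text{or}\qquad \bv=b\bs,\ \ \bv'=a\bs\quad\text{for some word }\bs.
\end{equation}
Consider the following subsequences of $\bx$ and $\bx'$, respectively:
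\[
\bz=a^{M_a(\bu)}\,b^{M_b(\bv)}\qquad\text{and}\qquad \bz'=b^{M_b(\bu)+1}\,a^{M_a(\bv')}.
\]
The symbols $a$ of $\bz$ do not fit into $\bu'$. So, if $\bz$ were a subsequence of $\bx'$, then $\bv'$ would be nonempty and would contain $M_b(\bv)$ symbols $b$, contrary to \eqref{EqTail}. Likewise, the symbols $b$ of $\bz'$ do not fit into $\bu$, and \eqref{EqTail} shows that $\bz'$ is not a subsequence of $\bx$. Finally, \eqref{EqTail} gives $M_b(\bv)+M_a(\bv')\leq|\bv|+1$, and hence
\[
|\bz|+|\bz'|\leq(|\bu|+1)+(|\bv|+1)=n+2.
\]
The shorter of $\bz$ and $\bz'$ is the required word.
\end{proof}

The next example shows the construction for one pair that are anagrams and one pair that are not.

\begin{example}
For $\bx=11101$ and $\bx'=11011$ we have $\bu=111$, $\bu'=110$, $a=1$ and $b=0$, which gives $\bz=1110$ and $\bz'=011$. For $\bx=0021$ and $\bx'=1201$ the prefixes are the whole words, $a=0$ and $b=1$, which gives $\bz=00$ and $\bz'=11$.
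\end{example}

\subsection{Deletion vectors}\label{SecDel}

Call a deletion vector \emph{admissible} if its weight is at most $t$ in Case (i), or exactly $t$ in Case (ii). Let $F(r)$ be the number of admissible vectors that delete only within a given set of $r$ coordinates. Then $F(r)=V_2(r,t)$ in Case (i) and $F(r)=\binom{r}{t}$ in Case (ii). With $m=\lceil n/2\rceil-1$, the hypothesis of Theorem~\ref{ThmMain} reads $N>F(n)-F(m)$ in both cases.

\begin{proof}[Proof of Theorem~\ref{ThmMain}]
Equal multisets have equal underlying sets, so it suffices to consider the non-multiset model. Suppose that distinct words $\bx$ and $\bx'$ produce the same set $Y$. By Lemma~\ref{LemSep} and symmetry, we may assume that some word $\bz$ of length at most $\lfloor n/2\rfloor+1=n-m$ is a subsequence of $\bx$ but not of $\bx'$. Fix an occurrence of $\bz$ in $\bx$. At least $m$ coordinates lie outside it, so at least $F(m)$ admissible vectors leave it intact. None of them was applied to $\bx$, since every word of $Y$ is a subsequence of $\bx'$ and therefore avoids $\bz$. Hence $N\leq F(n)-F(m)$, a contradiction.
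\end{proof}

The bounds cannot be lowered in the non-multiset model. Both this result and the pair of words showing it are from \cite{JLL}.

\begin{theorem}[{\cite[Theorem 7]{JLL}}]\label{ThmTight}
Let $q\geq2$, $t\geq1$, $n\geq2t+2$, $m=\lceil n/2\rceil-1$ and $r=\lfloor n/2\rfloor-1$. In either Case (i) or Case (ii), if $1\leq N\leq F(n)-F(m)$, then $\bx=0^m10^{r+1}$ and $\bx'=0^{m+1}10^r$ can produce the same set of output words from $N$ channels.
\end{theorem}

\begin{proof}
Let $Z$ be the set of words obtainable from both $\bx$ and $\bx'$ by admissible vectors. An output of $\bx$ lies outside $Z$ exactly when the final block $10^{r+1}$ is left intact. An output of $\bx'$ lies outside $Z$ exactly when the initial block $0^{m+1}1$ is left intact. Hence $F(n)-F(m)$ admissible vectors take $\bx$ into $Z$, and $F(n)-F(r)$ take $\bx'$ into $Z$. Since $r\leq m$, both numbers are at least $N$.

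Choose $Y\subseteq Z$ with $|Y|=\min\{N,|Z|\}$. For each of $\bx$ and $\bx'$, take one admissible vector producing each word of $Y$. If this gives fewer than $N$ vectors, then $Y=Z$, and we add further vectors leading into $Z$ until there are $N$.
\end{proof}

\begin{remark}
The proof of Theorem~\ref{ThmMain} does not use the assumption $n\geq2t+2$. In Case (ii), however, the required number of distinct deletion vectors exists only when $n\geq2t+1$. For $n\in\{2t+1,2t+2\}$ the bound in Case (ii) equals $\binom{n}{t}$, so $Y$ consists of all subsequences of length $\lfloor n/2\rfloor+1$. For these parameters the statement is exactly the theorem of Sch\"utzenberger and Simon. Thus any proof of Theorem~\ref{ThmMain} also proves Lemma~\ref{LemSep} for even $n\geq4$.
\end{remark}

\begin{remark}\label{RemComparison}
We compare the proof with the two closest earlier arguments.
\begin{enumerate}
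\item In \cite{JLL} the words are cut at their first differing coordinate. The families $D_1$ and $D_2$ used there consist of the vectors that preserve an occurrence of a word $0^i1^j$ in $\bx$ and of a word $1^k0^l$ in $\bx'$, respectively. That cut relies on the two weights being equal, which is why Claim~1 of \cite{JLL} is needed. Here there is no counterpart of Claim~1 and no reduction to $q=2$. Moreover, one subsequence settles all the relevant deletion vectors together, so no symbols have to be followed through deletions.
\item The standard argument for Lemma~\ref{LemSep}, which we describe from memory and associate with \cite{SS,DE}, also has two stages. It first recovers all symbol counts from the subsequences $a^i$, treating separately a symbol that fills more than half of the word. With the counts known, it decides whether the $i$th $a$ precedes the $j$th $b$ by testing the shorter of two words with two blocks each. With the cut of Lemma~\ref{LemSep}, the counts need not be recovered or shown to be equal: words with different counts are simply the instance $\bv=\bv'=\varepsilon$ of the same construction.
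\end{enumerate}
\end{remark}

\begin{thebibliography}{9}

\bibitem{Lev1}
V.~I. Levenshtein, ``Efficient reconstruction of sequences,'' \emph{IEEE Trans. Inf. Theory}, vol.~47, no.~1, pp.~2--22, 2001.

\bibitem{Lev2}
V.~I. Levenshtein, ``Efficient reconstruction of sequences from their subsequences or supersequences,'' \emph{J. Combin. Theory Ser. A}, vol.~93, no.~2, pp.~310--332, 2001.

\bibitem{JLL}
V.~Junnila, T.~Laihonen, and T.~Lehtil\"a, ``On unique error patterns in the Levenshtein's sequence reconstruction model,'' arXiv:2406.14125, 2024. Journal version: \emph{IEEE Trans. Inf. Theory}, 2025, doi:10.1109/TIT.2025.3568068.

\bibitem{JLLP}
V.~Junnila, T.~Laihonen, T.~Lehtil\"a, and P.~Padavu Devaraj, ``Unique insertion error patterns in Levenshtein's reconstruction problem,'' arXiv:2607.06181, 2026.

\bibitem{SS}
J.~Sakarovitch and I.~Simon, ``Subwords,'' Chapter~6 in M.~Lothaire, \emph{Combinatorics on Words}. Addison-Wesley, 1983.

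\bibitem{DE}
A.~W.~M. Dress and P.~L. Erd\H{o}s, ``Reconstructing words from subwords in linear time,'' \emph{Ann. Comb.}, vol.~8, no.~4, pp.~457--462, 2005.

\end{thebibliography}

\end{document}
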